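# Parametrized Douglas–Rachford with a vanishing perturbation: least norm solutions and acceleration for generalized DC programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed parameter $\alpha<2$, the parametrized inertial Douglas–Rachford algorithm solves only a perturbation of the given problem. We ask what happens when $\alpha$ increases to $2$ during the run. We consider $\phi+g-h$ on a Hilbert space, with $\phi,g$ $\rho$-strongly convex ($\rho\ge0$) and $h$ convex with a $2\rho$-Lipschitz gradient, and use a constant inertia $\theta\in[0,1/3)$. For every schedule $\alpha_n=2-an^{-s}$ with $a>0$ and $0<s\le1$, the proximal iterates converge strongly to the least norm solution. The schedule $\alpha_n=2-a/n$ also accelerates the method: the residual is $O(1/n)$ for all problems if and only if $a\ge2(1-\theta)(1+\rho)^2$, and it is $o(1/n)$ above this threshold. In contrast, the usual conditions on Tikhonov parameters do not even guarantee bounded iterates.

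## 1 Introduction

Splitting methods minimize a structured function by treating its terms separately. We study them for the generalized difference of convex (DC) problem

$$\min_{x\in\mathcal H}\ \{F(x):=\phi(x)+g(x)-h(x)\}.\tag{1}$$

Here $\mathcal H$ is a real Hilbert space, $\phi$ and $g$ are proper, convex and lower semicontinuous, and $h$ is convex with an $L$-Lipschitz gradient. The stationary points form the set $\Omega=\{x:\nabla h(x)\in\partial\phi(x)+\partial g(x)\}$.

For $h=0$, the standard tool is the Douglas–Rachford (DR) method of Lions and Mercier [1]. Its residual is $o(n^{-1/2})$, and this exponent cannot be improved [2]. Chuang, He and Zhang [3] extended it to (1). In 2019, Wang and Wang [4] replaced the reflection coefficient $2$ by a parameter $\alpha\in(1,2)$, and Bian and Zhang [5] later applied this idea to nonconvex problems. Recently, Dixit, Gautam and Grad [6] combined these constructions with inertia:

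$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\quad y_n=\operatorname{prox}_\phi(u_n),\\ z_n=\operatorname{prox}_g(\alpha y_n-u_n+\nabla h(y_n)),\quad x_{n+1}=u_n+z_n-y_n.\end{cases}\tag{2}$$

The limit of $\{y_n\}$ in their convergence theorem solves

$$\nabla h(x)\in\partial\phi(x)+\partial g(x)+(2-\alpha)x,$$

so in general it lies outside $\Omega$. In [4], the least norm solution is recovered through a second limit $\alpha\uparrow2$, taken after $n\to\infty$.

*Can the two limits be merged into one run, and how fast is the resulting method?* The usual Tikhonov argument does not apply. The parameter $\alpha$ acts on $y_n$ but not on the multiplier $u_n-y_n$, so the iteration maps need not be contractions.

We answer the question when $\phi,g$ are $\rho$-strongly convex, $L\le2\rho$, and $\theta_n\equiv\theta\in[0,1/3)$.

- For $\alpha_n=2-an^{-s}$ with $a>0$ and $0<s\le1$, both $y_n$ and $z_n$ converge strongly to the least norm element of $\Omega$ (Theorems 1 and 3).
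- For $s=1$ and $a\ge a^*:=2(1-\theta)(1+\rho)^2$, the residual $\|z_n-y_n\|$ and the objective error are $O(1/n)$. They are $o(1/n)$ if $a>a^*$ (Theorem 2). The threshold and the residual rate are sharp (Proposition 1).
- There is a monotone schedule with $\alpha_n\to2$ and $\sum(2-\alpha_n)=\infty$ for which $\{y_n\}$ can be unbounded (Proposition 2).

To our knowledge, these results are new even for $h=0$ and $\theta=0$.

The closest earlier methods act on the whole DR fixed point variable. Boţ, Csetnek and Meier [7, Theorem 10] obtain strong convergence by shrinking $x_n$. Halpern's iteration has residual $O(1/n)$ [8], and fast Krasnosel'skiĭ–Mann methods reach $o(1/n)$ with weak convergence [9, 10]. The recent method of [11] combines $o(1/n)$ with strong convergence. These methods select at best a least norm *fixed point*, which need not yield the least norm *solution* (Remark 2).

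Least norm solutions can also be computed through product space reformulations [12, 13]. Least norm selection together with little-$o$ rates is known for forward-backward splitting [14] and for continuous dynamics with linear constraints [15]. We obtain both properties for two nonsmooth terms by varying one scalar in (2), without an additional variable.

Section 2 collects the tools. Section 3 states the algorithm and proves its convergence for $s=1$. Section 4 treats rates and slower schedules, and Section 5 gives examples that establish sharpness.

## 2 Preliminaries

We write $\Delta v_n=v_{n+1}-v_n$, and $C$ denotes constants independent of $n$. For real sequences, $A_n\preceq B_n$ means that $A_n-B_n$ is eventually bounded above by a summable nonnegative sequence. If $\{A_n\}$ is bounded below, $B_n\ge0$ and $\Delta A_n+B_n\preceq0$, then $\{A_n\}$ converges and $\sum B_n<\infty$.

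**Lemma 1** (Opial; see [16]). *Let $S\subseteq\mathcal H$ be nonempty. If $\lim\|x_n-x\|$ exists for each $x\in S$ and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

Fix $\theta\in[0,1/3)$ and put

$$\tau=1-\theta,\qquad\nu=\frac{1-3\theta}4>0,\qquad\nu'=\frac{\tau^2-2\theta^2}{4\tau}>0,\qquad Q(v,d)=\frac\tau2\Big\|v+\frac\theta\tau d\Big\|^2+\nu'\|d\|^2.$$

The next inequality is a form of the inertial estimate of Alvarez and Attouch [17].

**Lemma 2.** *If $v'=v+d'$, then*
$$\langle d'-\theta d,v'\rangle\ge Q(v',d')-Q(v,d)+\nu(\|d\|^2+\|d'\|^2).$$

*Proof.* We have $Q(v,d)=\frac\tau2\|v\|^2+\theta\langle v,d\rangle+\frac\tau4\|d\|^2$. On expanding, the left side exceeds the right side by $\frac\theta2\|d'-d\|^2$. ∎

Throughout, we assume that

$$\phi-\tfrac\rho2\|\cdot\|^2\text{ and }g-\tfrac\rho2\|\cdot\|^2\text{ are convex},\qquad0\le L\le2\rho,\qquad\Omega\ne\emptyset,\tag{3}$$

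and we set $\sigma=1+\rho$. Thus $a^*=2\tau\sigma^2$. For $w\in\Omega$, the set

$$\Gamma(w)=\{x:\ x-w\in\partial\phi(w),\ \ w-x+\nabla h(w)\in\partial g(w)\}$$

is nonempty; it is $\Gamma_1(w)$ in the notation of [6]. Given $x^*\in\Gamma(w)$, define

$$\begin{aligned}
\Phi(x)&=\phi(x)-\phi(w)-\langle x^*-w,x-w\rangle-\tfrac\rho2\|x-w\|^2,\\
G(x)&=g(x)-g(w)-\langle w-x^*+\nabla h(w),x-w\rangle-\tfrac\rho2\|x-w\|^2,\\
f(x)&=\rho\|x-w\|^2-h(x)+h(w)+\langle\nabla h(w),x-w\rangle.
\end{aligned}$$

These functions are convex, lower semicontinuous and nonnegative. They vanish at $w$, and their sum is $F-F(w)$. Hence $w$ minimizes $F$. Conversely, a minimizer of $F$ minimizes all three functions and therefore lies in $\Omega$. So $\Omega=\arg\min F$ is closed and convex.

From now on, **$w$ is the least norm element of $\Omega$**, and $x^*\in\Gamma(w)$ is arbitrary.

Since $f$ and $\rho\|\cdot\|^2-f$ are both convex, [16, Theorem 18.15] gives

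$$\begin{gathered}f(z)\le f(y)+\langle\nabla f(y),z-y\rangle+\rho\|z-y\|^2,\\ \|\nabla f(z)-\nabla f(y)\|^2\le2\rho\langle\nabla f(z)-\nabla f(y),z-y\rangle.\end{gathered}\tag{4}$$

**Lemma 3.** *For each $\delta>0$ there is $C_\delta>0$ such that, for all $y,z\in\mathcal H$,*
$$\|w\|^2-\|y\|^2\le\delta+C_\delta\big(\Phi(y)+G(z)+f(z)+\|z-y\|^2\big).$$

*Proof.* Otherwise there is a sequence of pairs with $\|y\|^2\le\|w\|^2-\delta$ along which the bracket tends to $0$. Along a subsequence, $y$ and $z$ have a common weak limit. By weak lower semicontinuity, this limit lies in $\Omega$ and has norm less than $\|w\|$, a contradiction. ∎

**Remark 1.** The analysis in [6] uses $L<2\rho$, in which case $\Omega$ is a singleton. Allowing $L=2\rho$ includes the setting $\rho=0$, $h=0$ of [4]. It also includes, after adding and subtracting quadratics, every sum of two convex functions and a convex function with Lipschitz gradient. Condition (3) forces $F$ to be convex. It cannot be arranged by the quadratic shift in [6, Remark 1], because that shift raises $L$ by as much as it raises $2\rho$.

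## 3 Diagonal parametrized inertial Douglas–Rachford DC algorithm

> **Algorithm 1.**
> **Input:** $x_0,x_1\in\mathcal H$, $\theta\in[0,1/3)$, and $\alpha_n=2-\varepsilon_n$ with $\varepsilon_n>0$.
> **For** $n\ge1$:
> $$\begin{aligned}u_n&=x_n+\theta(x_n-x_{n-1}),\\y_n&=\operatorname{prox}_\phi(u_n),\\z_n&=\operatorname{prox}_g(\alpha_ny_n-u_n+\nabla h(y_n)),\\x_{n+1}&=u_n+z_n-y_n.\end{aligned}$$
> **Output:** $x_{n+1}$, $y_n$, $z_n$.

Our theorems are unaffected by changing finitely many $\alpha_n$, so one may keep all of them in $(1,2)$.

**Remark 2.** Let $\mathcal H=\mathbb R$, $\phi(x)=cx$, $g(x)=-cx$ and $h=0$. The DR operator is the identity for every $c$, whereas $w=0$ and $\Gamma(w)=\{c\}$. A method that sees only the DR operator therefore cannot locate $\Gamma(w)$. In particular, the least norm fixed point $0$ yields the solution $\operatorname{prox}_\phi(0)=-c$.

We first fix notation. Put

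$$d_n=x_n-x_{n-1},\quad r_n=z_n-y_n,\quad e_n=u_n-x^*,\quad\eta_n=y_n-w,\quad\xi_n=e_n+\tfrac{\theta^2}\tau d_n.$$

Then $r_n=d_{n+1}-\theta d_n=\tau\Delta\xi_n$. Define

$$E_n=Q(x_n-x^*,d_n)=\tfrac\tau2\|\xi_n\|^2+\nu'\|d_n\|^2,\qquad W_n=Q(d_{n+1},\Delta d_n)=\tfrac1{2\tau}\|r_n\|^2+\nu'\|\Delta d_n\|^2.$$

Note that $W_n$ is a positive definite quadratic form in $(d_n,d_{n+1})$.

Let $c_n=\nabla f(y_n)$. The optimality conditions of the proximal steps give $p_n\in\partial\Phi(y_n)$ and $q_n\in\partial G(z_n)$ with

$$e_n=\sigma\eta_n+p_n,\qquad p_n+q_n+c_n=-\sigma r_n-\varepsilon_ny_n.\tag{5}$$

By monotonicity, $\langle p_n,\eta_n\rangle\ge0$ and $\langle\Delta p_n,\Delta y_n\rangle\ge0$. Therefore

$$\|p_n\|,\ \sigma\|\eta_n\|\le\|e_n\|,\qquad\|\Delta p_n\|,\ \sigma\|\Delta y_n\|\le\|\Delta u_n\|\le C\sqrt{W_n}.\tag{6}$$

Finally, set

$$\begin{aligned}
P_n&=\Phi(y_n)+G(z_n)+f(z_n),\\
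D_n&=[\langle p_n,\eta_n\rangle-\Phi(y_n)]+[\langle q_n,z_n-w\rangle-G(z_n)]+[\langle c_n,\eta_n\rangle-f(y_n)],\\
\ell_n&=\Phi(y_n)+G(z_n)+f(y_n)-\langle q_n,r_n\rangle.
\end{aligned}$$

We have $P_n\ge0$. Each bracket in $D_n$ is nonnegative, by the subgradient inequality evaluated at $w$.

**Lemma 4.** *There is $\nu_0>0$ such that, for all $j,n\ge1$ and $\lambda\in[0,1]$,*

$$P_n+\langle p_n+r_n+\varepsilon_ny_n,r_n\rangle\le\ell_n=-D_n-\langle\sigma r_n+\varepsilon_ny_n,\eta_n\rangle,\tag{7}$$
$$\Delta E_n+\nu_0W_n+P_n+D_n+\varepsilon_n\langle y_n,\eta_n+r_n\rangle\le0,\tag{8}$$
$$\lambda\langle p_j,\eta_n\rangle\le D_j+P_n,\qquad\lambda\langle p_j,\eta_n\rangle+\langle q_j+c_j,\eta_n+r_n\rangle\le D_j+P_n.\tag{9}$$

*Proof.* The equality in (7) follows from (5), since $\ell_n+D_n=\langle p_n+q_n+c_n,\eta_n\rangle$. For the inequality, eliminate $q_n$ from $\ell_n$ by (5) and use the first line of (4).

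Since $p_n+r_n+\sigma\eta_n=x_{n+1}-x^*$, relation (7) gives
$$\langle r_n,x_{n+1}-x^*\rangle+P_n+D_n+\varepsilon_n\langle y_n,\eta_n+r_n\rangle\le0.$$
Lemma 2 then yields (8).

Next, $\langle p_j,\eta_n\rangle\le[\langle p_j,\eta_j\rangle-\Phi(y_j)]+\Phi(y_n)$. The right side is nonnegative, so the left side may be multiplied by $\lambda$. This proves the first part of (9). Adding the corresponding inequalities for $G$ and $f$ at $z_n$ proves the second. ∎

By itself, (8) allows $E_n$ to grow like $\sum_{j\le n}\varepsilon_j$. To remove this growth we average the past affine minorants in (9), a device familiar from dual averaging [18].

**Theorem 1.** *Let $\alpha_n=2-a/n$ with $a>0$. Then $y_n\to w$ and $z_n\to w$ strongly, $\sum\|x_n-x_{n-1}\|^2<\infty$, and $\{x_n\}$ and $\{u_n\}$ converge weakly to the same point of $\Gamma(w)$.*

*Proof.* **Step 1: a logarithmic bound.** We have
$$-\langle y_n,\eta_n+r_n\rangle\le\tfrac14\|w-r_n\|^2\le\tfrac12\|w\|^2+W_n.$$
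Summing (8) therefore gives

$$E_{N+1}+\sum_{n\le N}(W_n+P_n+D_n)=O(\log N).$$

Hence $e_n,\xi_n,p_n,y_n,z_n$ are $O(\sqrt{\log n})$. Summation over dyadic blocks shows that $\sum n^{-1/2}(W_n+P_n+D_n)<\infty$. By Cauchy–Schwarz, $\sum n^{\gamma-1}\sqrt{W_n}<\infty$ for $\gamma<1/4$. In particular, the following sequences are summable:

$$(P_n+D_n)/n,\qquad\sqrt{W_n\log n}\,/n,\qquad(\log n)/n^2.\tag{10}$$

**Step 2: averaging.** Put $k=a/(\tau\sigma^2)$, $\mu_n=(k+1)/n$ and $\lambda_n=1-\varepsilon_n/\sigma$. Choose $n_0\ge2$ so that $\mu_n,\lambda_n\in[0,1]$ for $n\ge n_0$. The *average* of a sequence $\{v_n\}$ is defined by

$$\bar v_{n_0}=0,\qquad\bar v_{n+1}=(1-\mu_n)\bar v_n+\mu_nv_n.$$

The weights of the $v_j$ in $\bar v_n$ are nonnegative, have sum at most $1$, and are at most $Cj^k/n^{k+1}$. Interchanging sums gives

$$\sum n^\gamma\|\bar v_n\|\le C_\gamma\sum n^\gamma\|v_n\|\qquad(\gamma<k).\tag{11}$$

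In particular, $\sum\bar D_n/n<\infty$.

Let $\{b_n\}$ be the average of $\{\lambda_np_n\}$, so that $b_n=O(\sqrt{\log n})$. Let $m_n=-(\lambda_np_n+q_n+c_n)$. Averaging (9) over $j$, with $\lambda=\lambda_j$, gives

$$\langle b_n,\eta_n\rangle\le\bar D_n+P_n,\qquad-\langle b_n,r_n\rangle\le\bar D_n+P_n+\langle\bar m_n,\eta_n+r_n\rangle.\tag{12}$$

The factors $\lambda_n$ were chosen to make $\bar m_n$ telescope. With $\zeta_n=\xi_n+\sigma w$, relation (5) gives

$$m_n=\sigma r_n+\frac{\varepsilon_n}\sigma(e_n+\sigma w)=\sigma\tau\Big(\Delta\zeta_n+\frac kn\zeta_n\Big)+O\big(\sqrt{W_n}/n\big),$$

and direct computation gives

$$\mu_{n+1}\zeta_{n+1}=(1-\mu_n)\mu_n\zeta_n+\mu_n\Big(\Delta\zeta_n+\frac kn\zeta_n-\Delta\frac{\zeta_n}n\Big).$$

Thus $\chi_n=\bar m_n-\sigma\tau\mu_n\zeta_n$ is the average of a sequence of size $O(\sqrt{W_n}/n+\sqrt{\log n}/n^2)$, plus an initial term of size $O(n^{-k-1})$. By (11), $\sum n^\gamma\|\chi_n\|<\infty$ for $0<\gamma<\min\{k,1/4\}$.

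Now $\zeta_n=\sigma y_n+p_n+O(\sqrt{W_n})$ and $\langle p_n,\eta_n\rangle\le D_n+P_n$. So (10) and (12) yield

$$-\langle b_n,r_n\rangle\preceq P_n+\frac{k+1}kH_n,\qquad\text{where }H_n=\varepsilon_n\langle y_n,\eta_n\rangle+\frac k{k+1}\bar D_n.\tag{13}$$

**Step 3: a convergent energy.** Let $M_n=(n-1)\bar D_n/(k+1)$, so that $\Delta M_n=D_n-\frac k{k+1}\bar D_n$. Define the nonnegative quantities

$$Y_n=E_n+M_n,\qquad Z_n=\tfrac\tau2\|\xi_n-b_n\|^2+\nu'\|d_n\|^2+M_n.$$

By (8) and (10),

$$\Delta Y_n+\nu_0W_n+P_n\preceq-H_n.\tag{14}$$

Moreover,

$$\Delta(Z_n-Y_n)=-\langle b_n,r_n\rangle-\tau\langle\Delta b_n,\xi_{n+1}-b_n\rangle+\tfrac\tau2\|\Delta b_n\|^2.$$

In this identity,
$$\Delta b_n=\mu_n(p_n-b_n)+O(\sqrt{\log n}/n^2),\qquad\xi_{n+1}=p_n+\sigma\eta_n+O(\sqrt{W_n}).$$
Also, $\mu_n\langle b_n-p_n,\eta_n\rangle\le\mu_n(\bar D_n+P_n)$ by (12), and the right side is summable. Using (10) and (13), we obtain

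$$\Delta(Z_n-Y_n)\preceq P_n+\frac{k+1}kH_n-\tau\mu_n\|p_n-b_n\|^2.\tag{15}$$

Multiply (14) by $k+1$ and (15) by $k$, and add. The terms $H_n$ cancel:

$$\Delta(Y_n+kZ_n)+(k+1)\nu_0W_n+P_n+k\tau\mu_n\|p_n-b_n\|^2\preceq0.$$

Hence $Y_n+kZ_n$ has a finite limit $\Lambda$, and the sequences $W_n$, $P_n$ and $\|p_n-b_n\|^2/n$ are summable.

**Step 4: $Z_n\to0$.** Since $P_n\to0$ and $r_n\to0$, Lemma 3 gives

$$2\langle y_n,\eta_n\rangle=\|\eta_n\|^2+\|y_n\|^2-\|w\|^2\ge\|\eta_n\|^2-o(1).$$

Thus $H_n\ge\frac kn\big(\frac\tau2\|\sigma\eta_n\|^2+M_n-o(1)\big)$. On the other hand,
$$Z_n\le\tau\|\sigma\eta_n\|^2+M_n+C(\|p_n-b_n\|^2+W_n).$$
Put $X_n=\Lambda-Y_n=kZ_n+o(1)$. Then (14) implies

$$-\Delta X_n\preceq-\frac1{2n}\big(X_n-o(1)\big).$$

Suppose that $\limsup X_n>3\delta>0$. Choose $N$ with $X_N>3\delta$, so large that from $N$ on both the $o(1)$ term and the total summable error are below $\delta$. Induction gives $X_n\ge2\delta+\sum_{N\le j<n}\delta/(2j)$ for $n\ge N$. This contradicts $X_n\le\Lambda$. Hence $Z_n\to0$.

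**Step 5: conclusion.** We now have $M_n\to0$, $\bar D_n\to0$ and $e_n-b_n\to0$. By (5) and (12),

$$\sigma\|\eta_n\|^2\le\langle e_n,\eta_n\rangle\le\|e_n-b_n\|\,\|\eta_n\|+\bar D_n+P_n.$$

So $y_n\to w$, and then $z_n\to w$.

Since $E_n\to\Lambda$ and $d_n\to0$, the limit of $\|x_n-x^*\|$ exists. This holds for every $x^*\in\Gamma(w)$. The graphs of $\partial\phi$ and $\partial g$ are sequentially strongly–weakly closed, and
$$u_n-y_n\in\partial\phi(y_n),\qquad\alpha_ny_n-u_n+\nabla h(y_n)-z_n\in\partial g(z_n).$$
As $u_n-x_n\to0$, every weak sequential cluster point of $\{x_n\}$ lies in $\Gamma(w)$. Lemma 1 completes the proof. ∎

## 4 Accelerated rates and slower schedules

In this section, $\varepsilon_n=an^{-s}$ with $a>0$ and $0<s\le1$. Put $K_n=n\varepsilon_n\ge a$ and $A_n=n/\varepsilon_n$.

The perturbation directly damps only the increments of $y_n$. We use the Lagrangian value $\ell_n$ to transfer half of this damping to the multiplier. Define

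$$V_n=\tfrac\tau2\|\xi_n-\sigma\eta_n\|^2+\tau\sigma\Phi(y_n)\ge0,$$
$$\mathcal F_n=a^*\Big(A_nW_n-\frac s2\|z_n\|^2\Big)-n\ell_n-\frac{K_n}2\big(\|y_n\|^2-\|w\|^2\big)+V_n.$$

**Lemma 5.** *For all large $n$,*

$$\mathcal F_n\ge\frac{a^*}4A_nW_n+\frac{K_n}6\|\eta_n\|^2-\frac{a^*s}2\|z_n\|^2,\tag{16}$$

$$\Delta\mathcal F_n+P_n+\Big(2-\frac{(1+s)a^*}{K_n}\Big)nW_n\le\frac{\Delta K_n}2\big(\|w\|^2-\|y_n\|^2\big)+CK_n\Big(W_n+\frac{\|y_n\|^2}{n^2}\Big).\tag{17}$$

*Proof.* By (7),
$$-n\ell_n-\tfrac{K_n}2(\|y_n\|^2-\|w\|^2)\ge n\sigma\langle r_n,\eta_n\rangle+\tfrac{K_n}2\|\eta_n\|^2.$$
Since $A_nK_n=n^2$ and $\sigma^2\|r_n\|^2\le a^*W_n$, we have
$$n\sigma\|r_n\|\|\eta_n\|\le\tfrac34a^*A_nW_n+\tfrac13K_n\|\eta_n\|^2.$$
This proves (16).

For (17), introduce

$$\omega_n=\|\Delta d_n\|^2+\|\Delta d_{n+1}\|^2+\langle\Delta p_n,\Delta y_n\rangle+\langle\Delta c_n,\Delta y_n\rangle,$$
$$R_n=K_n\big(W_n+\|y_n\|^2/n^2\big)+n\sqrt{W_n\omega_n}+n\omega_n.$$

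All four terms of $\omega_n$ are nonnegative. Besides (6), we use the following estimates, in which the bound on $\Delta c_n$ comes from (4):

$$\begin{gathered}\Delta r_n,\ \ \Delta c_n,\ \ r_n-\tau\Delta u_n=O(\sqrt{\omega_n}),\qquad\Delta(\varepsilon_ny_n)=O\big(\varepsilon_n(\sqrt{W_n}+\|y_n\|/n)\big),\\ \varepsilon_n\|y_n\|(\sqrt{W_n}+\sqrt{\omega_n})=O(R_n).\end{gathered}\tag{18}$$

*The increments.* Substituting (5) into $\langle\Delta q_n,\Delta z_n\rangle\ge0$ gives

$$\langle\Delta p_n+\Delta c_n,\Delta y_n\rangle+\langle\Delta r_n,\Delta u_n+\sigma\Delta r_n+\Delta c_n\rangle\le-\langle\Delta(\varepsilon_ny_n),\Delta z_n\rangle.$$

By (4), $|\langle\Delta r_n,\Delta c_n\rangle|\le\rho\|\Delta r_n\|^2+\frac12\langle\Delta c_n,\Delta y_n\rangle$. Also, $\Delta r_n=\Delta d_{n+1}-\theta\Delta d_n$ and $\Delta u_n+\Delta r_n=d_{n+2}$. Lemma 2 therefore yields

$$\Delta W_n+\nu\omega_n\le-\varepsilon_{n+1}\langle\Delta y_n,\Delta z_n\rangle-\Delta\varepsilon_n\,\langle y_n,\Delta z_n\rangle.$$

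Multiply by $A_{n+1}$ and use

$$\Delta A_n=\frac{(1+s)n}{K_n}+O(1),\qquad-A_{n+1}\Delta\varepsilon_n=s+O(1/n),$$
$$\langle y_n,\Delta z_n\rangle=\tfrac12\Delta\|z_n\|^2+O(W_n+\omega_n).$$

The result is

$$\Delta\Big(A_nW_n-\frac s2\|z_n\|^2\Big)+\nu A_n\omega_n\le\frac{1+s}{K_n}nW_n-n\|\Delta y_n\|^2+CR_n.\tag{19}$$

*The Lagrangian.* The subgradient inequalities at step $n$, evaluated at the next iterates, give

$$\Delta\ell_n\ge-\langle\sigma r_n+\varepsilon_ny_n,\Delta y_n\rangle-\langle\Delta q_n,r_{n+1}\rangle.$$

Here $-\Delta q_n=\Delta p_n+\Delta c_n+\sigma\Delta r_n+\Delta(\varepsilon_ny_n)$. By (6) and (18),

$$(n+1)\Delta\ell_n\ge n\tau\langle\Delta u_n,\Delta p_n-\sigma\Delta y_n\rangle-\tfrac12K_{n+1}\Delta\|y_n\|^2-CR_n.$$

Since $\Delta u_n=\Delta p_n+\sigma\Delta y_n$, the inner product equals
$$\|\Delta u_n\|^2-2\sigma^2\|\Delta y_n\|^2-2\sigma\langle\Delta p_n,\Delta y_n\rangle.$$
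Furthermore, $n\tau\|\Delta u_n\|^2=2nW_n+O(R_n)$. Hence

$$(n+1)\Delta\ell_n\ge2nW_n-a^*n\|\Delta y_n\|^2-\tfrac12K_{n+1}\Delta\|y_n\|^2-CR_n.\tag{20}$$

*The multiplier.* Let $\hat p_n=\xi_n-\sigma\eta_n$. Then $r_n=\tau(\Delta\hat p_n+\sigma\Delta y_n)$, and both $\hat p_n-p_n$ and $\Delta\hat p_n$ are $O(\sqrt{W_n})$. Since $\Delta\Phi(y_n)\le\langle p_{n+1},\Delta y_n\rangle$, we get $\Delta V_n\le\langle p_n,r_n\rangle+CW_n$. By (7) and (18),

$$\Delta V_n+P_n\le\ell_n+CR_n.\tag{21}$$

Now add $a^*$ times (19) to (21) and subtract (20). The terms $\|\Delta y_n\|^2$ cancel. Using $\Delta(n\ell_n)=(n+1)\Delta\ell_n+\ell_n$, we obtain (17) with an additional term $a^*\nu A_n\omega_n$ on the left and with $CR_n$ as the last term on the right.

Finally, $n=o(A_n)$ and $n^2=A_nK_n$. Young's inequality therefore gives, for each fixed $\delta>0$ and all large $n$,

$$R_n\le\delta A_n\omega_n+C_\delta K_n\big(W_n+\|y_n\|^2/n^2\big).\tag{22}$$

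Taking $\delta$ small proves (17). ∎

**Theorem 2.** *Let $\alpha_n=2-a/n$ with $a\ge a^*=2(1-\theta)(1+\rho)^2$. Then*

$$\|z_n-y_n\|,\qquad\|x_{n+1}-x_n\|,\qquad|\phi(y_n)+g(z_n)-h(y_n)-\min F|$$

*are $O(1/n)$. If $a>a^*$, they are $o(1/n)$, and $\sum n\|x_{n+1}-x_n\|^2<\infty$. In both cases,*
$$\operatorname{dist}\big(0,\partial\phi(y_n)+\partial g(z_n)-\nabla h(y_n)\big)=O(1/n).$$

*Proof.* Here $K_n=a$ and $A_n=n^2/a$. By Theorem 1, the right side of (17) is summable, so

$$\Delta\mathcal F_n+2(1-a^*/a)\,nW_n\preceq0.$$

Together with (16), this gives $W_n=O(n^{-2})$. If $a>a^*$, it also gives $\sum nW_n<\infty$.

In the latter case we pass to little-$o$ as in [19]. By (19) and (22), $\Delta(A_nW_n-\frac12\|z_n\|^2)\preceq0$. Since $\|z_n\|\to\|w\|$, the sequence $n^2W_n$ converges. Its limit is $0$, because $\sum nW_n<\infty$.

The sequences $y_n,z_n,q_n$ are bounded. By the definitions of $\Phi,G,f$,
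$$\phi(y_n)+g(z_n)-h(y_n)-\min F=\Phi(y_n)+G(z_n)+f(y_n)+O(\|r_n\|).$$
By (7) and $\eta_n\to0$,

$$0\le\Phi(y_n)+G(z_n)+f(y_n)=\ell_n+\langle q_n,r_n\rangle\le C\|r_n\|+o(1/n).$$

This proves the claims on the objective. The last claim follows from the inclusion $-r_n-\varepsilon_ny_n\in\partial\phi(y_n)+\partial g(z_n)-\nabla h(y_n)$. ∎

**Theorem 3.** *Let $\alpha_n=2-an^{-s}$ with $a>0$ and $0<s<1$. Then $y_n\to w$ and $z_n\to w$ strongly, and $\|z_n-y_n\|=o(n^{-s})$.*

*Proof.* Now $K_n\to\infty$, $K_n=o(n)$ and $\Delta K_n\sim(1-s)K_n/n\to0$. Fix $\delta>0$. For large $n$, (17) and Lemma 3 give

$$\Delta\mathcal F_n+P_n+nW_n\le\frac{\Delta K_n}2\Big(\|w\|^2-\big(1-\tfrac Cn\big)\|y_n\|^2\Big)\le\Delta K_n\big(\delta+C_\delta(P_n+\|r_n\|^2)\big).$$

Hence $\Delta\mathcal F_n\le\delta\,\Delta K_n$ eventually. As $\delta$ is arbitrary, $\limsup\mathcal F_n/K_n\le0$.

Divide (16) by $K_n$ and use $\|z_n\|^2\le C(1+\|\eta_n\|^2+W_n)$. This yields $\|\eta_n\|^2+W_n/\varepsilon_n^2\to0$. ∎

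**Remark 3.** The range $s\le1$ cannot be enlarged. For $\phi=g=h=0$ and $\theta=0$, the algorithm reads $x_{n+1}=(1-\varepsilon_n)x_n$. If $\varepsilon_n\in(0,1)$ is summable and $x_1\ne0$, this sequence does not tend to $w=0$.

## 5 Examples

Both examples use the real Hilbert space $\mathcal H=\ell^2(\mathbb C)$, with coordinates indexed by $m\ge2$. In the $m$-th coordinate take the lines $\mathbb R$ and $e^{i\psi_m}\mathbb R$, where $\psi_m=\pi/(2m)$. Let $U$ and $V$ be the respective Hilbert sums, with projectors $P_U,P_V$, and let $\iota$ denote indicator functions. Then $U\cap V=\{0\}$. Such pairs of subspaces are also used for the DR lower bounds in [2].

### 5.1 Sharpness of the threshold and of the rate

Let $\phi=\iota_U+\frac\rho2\|\cdot\|^2$, $g=\iota_V+\frac\rho2\|\cdot\|^2$ and $h=\rho\|\cdot\|^2$. Then (3) holds, and we take $w=x^*=0$.

**Proposition 1.** *Apply Algorithm 1 to this problem with $\alpha_n=2-a/n$.*

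1. *If $0<a<a^*$, some starting point gives $\sup_nn\|z_n-y_n\|=\infty$.*
2. *For every $a>0$ and every sequence $1\le\gamma_n\to\infty$, some starting point gives $\sup_n\gamma_nn\|z_n-y_n\|=\infty$.*

*Proof.* In case 1 put $\gamma_n=1$. Suppose that $\sup_n\gamma_nn\|r_n\|<\infty$ whenever $x_0=x_1$. The iterates depend linearly and continuously on $x_1$. By Theorem 1 and the uniform boundedness principle, $\|u_n\|\le C$ and $\|r_n\|\le C/(\gamma_nn)$ for all unit starting points. From $d_{n+1}=\theta d_n+r_n$ we get $\xi_n=u_n+O(1/n)$, also uniformly.

Start from $i$ in the $m$-th coordinate. The iterates stay in that coordinate, and with $\psi=\psi_m$,

$$\tau\Delta\xi_n=r_n=\frac{e^{2i\psi}-1}{2\sigma}u_n-\frac an\,\frac{e^{2i\psi}+1}{2\sigma^2}\operatorname{Re}u_n.\tag{23}$$

Put $\kappa=\psi/(\sigma\tau)$, $t=n\kappa$ and $k=a/(\tau\sigma^2)$. Uniformly for $t$ in compact subsets of $(0,\infty)$,

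$$\frac{\Delta\xi_n}\kappa=i\xi_n-\frac kt\operatorname{Re}\xi_n+O(\kappa).$$

Let $m\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of the piecewise linear interpolants converges locally uniformly to a solution $\zeta=X+iY$ of

$$X'=-Y-\frac ktX,\qquad Y'=X.$$

By (23), $|\operatorname{Im}r_n|\le C\psi$. Hence $|Y(t)-1|\le Ct$, so $\zeta$ is not the zero solution and therefore never vanishes.

In case 2, the bound on $r_n$ gives $\zeta'=0$. The system then forces $\zeta=0$, a contradiction.

In case 1, it gives $|\zeta'(t)|\le C/t$. The function $S=X^2+Y^2+\frac ktXY$ satisfies

$$S'=-\frac ktS-\frac k{t^2}XY,\qquad S\sim|\zeta|^2\sim|\zeta'|^2\quad(t\to\infty).$$

Thus $(\log S)'=-k/t+O(t^{-2})$, and $|\zeta'(t)|\sim ct^{-k/2}$ with $c>0$. Since $a<a^*$ means $k<2$, this contradicts $|\zeta'(t)|\le C/t$. ∎

### 5.2 Failure of the usual Tikhonov conditions

When the whole variable $x_n$ is regularized, every nonincreasing, vanishing and nonsummable parameter sequence gives strong convergence [7, Theorem 10 and Remark 4]. This fails for the parameter $\alpha$.

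**Proposition 2.** *There are a nondecreasing sequence $\alpha_n\to2$ in $(1,2)$ with $\sum(2-\alpha_n)=\infty$ and a point $w\in\mathcal H$ with the following property. For $\phi=\iota_{w+U}$, $g=\iota_{w+V}$, $h=0$, $\theta=0$ and $x_1=w$, the sequence $\{y_n\}$ is unbounded, although $\Omega=\{w\}$.*

*Proof.* With $e_n=x_n-w$, we have $y_n=w+\operatorname{Re}e_n$ and

$$e_{n+1}=T_{\varepsilon_n}e_n-\varepsilon_nP_Vw,\qquad T_\varepsilon=P_{V^\perp}P_{U^\perp}+(1-\varepsilon)P_VP_U.$$

In the $m$-th coordinate, $T_\varepsilon$ has norm $\cos\psi_m<1$ for $\varepsilon\in[0,1]$, and $T_0$ is multiplication by $e^{i\psi_m}\cos\psi_m$.

Let $w_m$ be the unit vector with entry $e^{i\psi_m}$ in that coordinate. If $w=w_m$ and $\varepsilon$ is kept constant, then $e_n$ converges to the fixed point $-i\varepsilon/\sin\psi_m$. The map $T_0^m$ sends this point to the real number

$$\varepsilon\cos^m\psi_m/\sin\psi_m,$$

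which tends to infinity with $m$.

We build the schedule in stages, beginning with $\varepsilon=1/2$. At stage $j$, choose $m$ so that the displayed number exceeds $j$. Keep the current $\varepsilon$ for at least $1/\varepsilon$ steps, and then perform $m$ steps with a new value $\varepsilon'\in(0,\varepsilon/2)$. If the first phase is long enough and $\varepsilon'$ is small enough, the stage ends with $\|y_n-w\|>j$ for $w=w_m$. The next stage starts from $\varepsilon'$.

The resulting schedule has the stated properties, and the bounded linear maps $w\mapsto y_n-w$ have unbounded norms. The uniform boundedness principle provides the required $w$. ∎

**Remark 4.** We have not determined the exact rate for $a<a^*$. The theorems also do not cover variable inertia, $\theta\ge1/3$, or the regime $L>2\rho$.

## References

1. P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.* 16 (1979).
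2. D. Davis, W. Yin, Convergence rate analysis of several splitting schemes, in *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016.
3. C.-S. Chuang, H. He, Z. Zhang, A unified Douglas–Rachford algorithm for generalized DC programming, *J. Global Optim.* 82 (2022).
4. D. Wang, X. Wang, A parameterized Douglas–Rachford algorithm, *Comput. Optim. Appl.* 73 (2019).
5. F. Bian, X. Zhang, A parameterized Douglas–Rachford splitting algorithm for nonconvex optimization, arXiv:1910.05544.
6. A. Dixit, P. Gautam, S.-M. Grad, Inertial parameterized Douglas–Rachford for generalized DC programming problems, arXiv:2610.11440.
7. R. I. Boţ, E. R. Csetnek, D. Meier, Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces, arXiv:1609.01627.
8. F. Lieder, On the convergence rate of the Halpern-iteration, *Optim. Lett.* 15 (2021).
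9. R. I. Boţ, D.-K. Nguyen, Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$, *SIAM J. Numer. Anal.* 61 (2023).
10. R. I. Boţ, E. Chenchene, J. M. Fadili, Fast Krasnoselskii–Mann method with overrelaxation and preconditioners, arXiv:2411.18574.
11. S. Zhang, X. Zhou, J. Zhang, SAHM: Second-order accelerated Halpern-type method with $o(1/k)$ fixed-point residual rate, arXiv:2611.37074.
12. A. Alotaibi, P. L. Combettes, N. Shahzad, Best approximation from the Kuhn–Tucker set of composite monotone inclusions, *Numer. Funct. Anal. Optim.* 36 (2015).
13. I. Yamada, M. Yamagishi, Hierarchical convex optimization by the hybrid steepest descent method with proximal splitting operators, in *Splitting Algorithms, Modern Operator Theory, and Applications*, Springer, 2019.
14. Y. Shehu, Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent, arXiv:2611.40145.
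15. H.-l. Li, Y.-b. Xiao, Fast rates and strong convergence of Tikhonov-regularized mixed-order primal-dual dynamics for linearly constrained optimization without eventual ball conditions, arXiv:2609.06420.
16. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
17. F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.* 9 (2001).
18. Y. Nesterov, Primal-dual subgradient methods for convex problems, *Math. Program.* 120 (2009).
19. H. Attouch, J. Peypouquet, The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$, *SIAM J. Optim.* 26 (2016).
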